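\documentclass[preprint]{siamart171218}
\usepackage{amsmath,amssymb,enumitem}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}

\title{Stochastic Dynamical Low-Rank Training Generically Converges to Strict Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical low-rank training compresses a neural network by following each stochastic gradient step with a truncated singular value decomposition. The convergence theorem for the augmented backward-corrected projector splitting integrator assumes summable truncation errors and concludes that a projected gradient is small along a subsequence. For generic data, however, this assumption fails whenever the limit has low rank. In this work, we remove it and prove convergence of the weights themselves. For generic smooth losses with at least two batches and every initial point, bounded iterates converge almost surely to a strict low-rank local minimizer. For learning rates $h_t\propto(t+1)^{-\alpha}$ with $1/2<\alpha<1$, the error is $O(\sqrt{h_t\log t})$. This holds for the unmodified algorithm with any fixed relative tolerance, and for truncation to a prescribed rank, in which case the limit has exactly that rank. No noise is added, and no lower bound on singular values is assumed.
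\end{abstract}

\begin{keywords}
Dynamical Low-Rank Training, Projector Splitting Integrator, Stochastic Approximation, Avoidance of Traps
\end{keywords}

\begin{AMS}
68T07, 62L20, 65K05, 90C26
\end{AMS}

\section{Introduction}

The cost of storing and training large neural networks has made low-rank weight matrices a standard tool. Dynamical low-rank training (DLRT) \cite{DLRT} evolves such weights with integrators from dynamical low-rank approximation \cite{KL}. A step enlarges the current bases, updates the weights in the enlarged space, and returns to a small rank by a truncated singular value decomposition (SVD). Examples are the augmented basis-update \& Galerkin (BUG) integrator \cite{CKL} and the augmented backward-corrected projector splitting integrator (abc-PSI) of Kusch, Schotth\"ofer, and Walter \cite{KSW}.

DLRT with stochastic gradients was analyzed in \cite{Hnatiuk}. Building on this analysis, \cite[Section~5.7]{KSW} and \cite[Theorem~2]{GeoLoRA} state that the expected squared norm of the projected gradient has lower limit zero if the truncation errors are summable. Recent rates for stochastic low-rank adaptation \cite{WLL,AVB} also concern first-order stationarity. Such statements leave open whether the weights converge and whether a limit is a minimizer.

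On a smooth manifold, stochastic gradient descent (SGD) approaches stationarity if it stays in a compact set \cite{Bonnabel}, and noise keeps it away from strict saddle points \cite{Pemantle,HKKM}. The manifold of rank-$r$ matrices is not closed, however, and points of lower rank are an obstacle already for deterministic methods \cite{LKB}. Projected gradient descent with exact gradients accumulates only at Bouligand stationary points \cite{OW}. With stochastic gradients, the truncation creates a bias as large as the step itself once a singular value is comparable to the learning rate. For nonsmooth problems, generic convergence to local minimizers was proved in \cite{DDJ} under Clarke regularity, which the set of matrices of bounded rank lacks. Without regularity, bounded noise can fail to prevent convergence to points that are not minimizers \cite{Li,LiHu}. As pointed out in \cite{Li}, a positive result must therefore control the discrete dynamics near the singular points.

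In this work, we obtain this control for low-rank matrices. We rescale the small singular values by the learning rate and show that the rescaled iteration cannot be trapped. Two observations drive the proof: the largest singular value is a convex sequence when a batch is repeated, and a tilted nuclear norm is monotone along the limiting flow. Both hold across changes of rank. The resulting condition on the noise is generically satisfied by as few as two batches. Our main result, \cref{thm:main}, is that bounded iterates of the abc-PSI then converge almost surely to a strict local minimizer, with a rate for the last iterate. It also covers the augmented BUG integrator and projected SGD.

We fix notation in \cref{sec:background} and recall the integrators in \cref{sec:integrators}. \Cref{sec:tool} introduces a smooth truncation that describes a single step. The convergence analysis is carried out in \cref{sec:analysis}. In \cref{sec:examples}, we show that the summability assumption generically fails, and that it cannot be deleted without a replacement.

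\section{Background and Notation}\label{sec:background}

\subsection{Stochastic Training}
As in the analysis of \cite{KSW}, we train one weight matrix in $\R^{m\times n}$, and we let $d=\min\{m,n\}\ge2$. The batches $\xi_0,\xi_1,\dots$ are independent copies of a random variable $\xi$. The batch loss is $\ell_\xi$, and the full loss is $\cL=\E\ell_\xi$. For iterates $Y_t$ and learning rates $h_t>0$, we write
\[
G_t=\nabla\ell_{\xi_t}(Y_t),\qquad \cF_t=\sigma(\xi_0,\dots,\xi_{t-1}),\qquad H_{t,j}=\sum_{i=t}^{j-1}h_i .
\]
Constants $C$ do not depend on the iteration index and may change from line to line.

If $\zeta_t$ are uniformly bounded martingale differences and $\sum h_t^2<\infty$, then $\sum h_t\zeta_t$ converges almost surely. We use this fact without further comment, together with the following standard consequence of L\'evy's zero--one law.

\begin{lemma}{(Recurrence)}\label{lem:rec}
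Let $E_t\in\cF_t$, $D_t\in\cF_\infty$, and $p>0$. Suppose that $\Prob(D_t\mid\cF_t)\ge p$ on $E_t$ for all large $t$. Then, almost surely, if $E_t$ occurs infinitely often, so does $E_t\cap D_t$.
\end{lemma}
\begin{proof}
Fix $j$ and let $D=\bigcup_{t\ge j}(E_t\cap D_t)$. For large $t$, we have $\Prob(D\mid\cF_t)\ge p\mathbf 1_{E_t}$, and the left-hand side converges to $\mathbf 1_D$ almost surely.
\end{proof}

\subsection{Low-Rank Matrices}
The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$. The matrices of rank $k$ form a manifold $\cM_k$ with closure $\cM_{\le k}$. For a compact SVD $Y=U\Sigma V^\top$, the normal and tangent projections are
\[
P^\perp(Y)G=(I-UU^\top)G(I-VV^\top),\qquad P(Y)=I-P^\perp(Y),
\]
with $P(0)=0$. We set $g(Y)=P(Y)\nabla\cL(Y)$ and call $Y$ \emph{critical} if $g(Y)=0$. In particular, the origin is critical.

A \emph{singular pair} of $Y$ consists of unit vectors with $Yv=\sigma u$ and $Y^\top u=\sigma v$ for some $\sigma>0$. It is \emph{leading} if $\sigma=\|Y\|_2$. For $Y\neq0$, unit vectors form a leading pair exactly if $u^\top Yv=\|Y\|_2$. Every singular pair satisfies
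\begin{equation}\label{eq:pair}
(P(Y)G)v=Gv,\qquad (P(Y)G)^\top u=G^\top u .
\end{equation}

\section{Integrators for Low-Rank Training}\label{sec:integrators}

\subsection{The abc-PSI and Related Methods}
Let $Y_t=U_tS_tV_t^\top$, where $U_t$ and $V_t$ have $r_t\ge1$ orthonormal columns. The abc-PSI \cite[Section~4]{KSW} computes a matrix $\widehat U$ with orthonormal columns by a QR decomposition of $[U_t,\,U_tS_t-h_tG_tV_t]$. Its $L$-step, taken with the same batch, gives $\hY_{t+1}=\widehat U\widehat U^\top(Y_t-h_tG_t)$. We treat all updates of the form
\begin{equation}\label{eq:update}
\hY_{t+1}=\hP_t(Y_t-h_tG_t)\hQ_t=Y_t-h_t\hP_tG_t\hQ_t ,
\end{equation}
where $\hP_t$ and $\hQ_t$ are orthogonal projectors whose ranges contain the columns of $[U_t,G_tV_t]$ and $[V_t,G_t^\top U_t]$, respectively. The abc-PSI has $\hQ_t=I$. The augmented BUG integrator with explicit Euler steps uses both projectors, and projected SGD has $\hP_t=I$ and $\hQ_t=I$.

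\subsection{Truncation}
The new factors consist of the first $r_{t+1}$ terms of an SVD of $\hY_{t+1}$. We consider two rules.
\begin{enumerate}
\item[(R)] \emph{Relative tolerance.} For a fixed $\tau\in(0,1)$, the number $r_{t+1}$ is the smallest $k\ge1$ with $\sum_{i>k}\sigma_i(\hY_{t+1})^2\le\tau^2\|\hY_{t+1}\|^2$.
\item[(F)] \emph{Fixed rank.} For a fixed $1\le r<d$, we have $r_t=r$ for all $t$. The matrix $S_t$ may be singular.
\end{enumerate}
Rule (R) is the rule of \cite{KSW}. The initial factorization is arbitrary. Any ambiguity in the projectors or the SVD is resolved in an $\cF_{t+1}$-measurable way.

\subsection{The Known Convergence Statement}
Consider nonnegative batch losses with bounded Lipschitz gradients, and learning rates with $\sum h_t=\infty$ and $\sum h_t^2<\infty$. The theorem in \cite[Section~5.7]{KSW} asserts that
\begin{equation}\label{eq:summable}
\sum_t\E\|Y_t-\hY_t\|<\infty
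\end{equation}
implies $\liminf_t\E\|P(Y_t)\nabla\ell(Y_t)\|^2=0$. The conclusion has to be read with the full gradient. Indeed, for the scalar losses $\ell_\pm(y)=\sqrt{1+(y\mp1)^2}$, drawn with equal probability, nothing is truncated, but $\E|\ell_\xi'(y)|^2\ge1/4$ for all $y$. We therefore measure stationarity by $g(Y_t)$. Our proofs do not use that theorem.

\section{The Tool: Transitions and Smooth Truncation}\label{sec:tool}

We first record the properties of a step that survive rescaling and limits.

\begin{definition}{(Transition)}\label{def:transition}
We write $X\xrightarrow{G}X'$ if there are orthogonal projectors $\hP,\hQ$ with
\[
\hP X=X=X\hQ,\qquad \hP GX^\top=GX^\top,\qquad X^\top G\hQ=X^\top G,
\]
such that $X'$ is a truncated SVD of $\hX=\hP(X-G)\hQ$ with at least one term. The \emph{defect} of the transition is $\|X'-\hX\|$.
\end{definition}

Each training step is a transition $Y_t\xrightarrow{h_tG_t}Y_{t+1}$. Multiplying $X,G,X'$ by a common positive number preserves the relation, and
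\begin{equation}\label{eq:basic}
\|\hX-X\|\le\|G\|,\qquad P(X)(\hX-X)=-P(X)G,\qquad \|X'\|_2=\|\hX\|_2 .
\end{equation}
If at least $\operatorname{rank}X$ terms are kept, the defect is at most $\|G\|$ by the Eckart--Young theorem.

Fix a smooth, odd, nondecreasing function $\theta$ with $\theta=0$ on $[0,1]$, $\theta(x)\le x$ on $[1,2]$, and $\theta(x)=x$ for $x\ge2$. For $X=\sum\sigma_iu_iv_i^\top$ and $\delta>0$, define
\[
\phi_\delta(X)=\sum_i\delta\,\theta(\sigma_i/\delta)\,u_iv_i^\top,\qquad \phi_0(X)=X .
\]

\begin{lemma}{(Smooth truncation)}\label{lem:phi}
For $\delta>0$, the map $\phi_\delta$ is smooth, and its derivative $J_\delta(X)$ is self-adjoint and positive semidefinite. The following holds with $C$ depending only on $m$, $n$, and $\theta$.
\begin{enumerate}[label=(\alph*)]
\item $\|J_\delta\|\le C$, $\|\mathrm D^2\phi_\delta\|\le C/\delta$, and $\|\phi_\delta(X)-\phi_{\delta'}(X)\|\le C|\delta-\delta'|$ for $\delta'\ge0$.
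\item $J_\delta(X)P^\perp(X)=0$. If all nonzero singular values of $X$ are at least $2\delta$, then $J_\delta(X)=P(X)$.
\item If $X^+$ is a sum of terms of an SVD of $X$ with singular values at least $2\delta$, then $J_\delta(X)\succeq\frac12P(X^+)$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:phi}. The map $\phi_\delta$ is unaffected by the removal of small singular values, which leads to the next estimate.

\begin{lemma}{(One step)}\label{lem:step}
Every transition with defect at most $\delta$ satisfies
\begin{equation}\label{eq:step}
\|\phi_\delta(X')-\phi_\delta(X)+J_\delta(X)G\|\le C\|G\|^2/\delta .
\end{equation}
\end{lemma}
\begin{proof}
The discarded singular values are at most $\delta$, so $\phi_\delta(X')=\phi_\delta(\hX)$. By \eqref{eq:basic} and \cref{lem:phi}(b), $J_\delta(X)(\hX-X)=-J_\delta(X)G$. Taylor's theorem gives the claim.
\end{proof}

\section{Escape and convergence properties}\label{sec:analysis}

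We first exclude traps at points of lower rank. This reduces the iteration to SGD on a single smooth manifold, where we then exclude saddle points and derive the rate.

\subsection{Assumptions}
Let $Y_\star$ be a critical point of rank $s$. Then $A=\nabla\cL(Y_\star)$ lies in the normal space at $Y_\star$ and is the mean of $G^\perp=P^\perp(Y_\star)\nabla\ell_\xi(Y_\star)$.

\begin{definition}\label{def:generic}
A critical point of rank $s<d$ is \emph{escapable} if $A$ has the maximal rank $d-s$ and every singular pair $(u,v)$ of $A$ satisfies
\begin{equation}\label{eq:asym}
\Prob\big(\|G^\perp v\|\ne\|(G^\perp)^\top u\|\big)>0 .
\end{equation}
A critical point of rank $s\ge1$ is \emph{nondegenerate} if the Hessian of $\cL|_{\cM_s}$ at $Y_\star$ is invertible and the span $\mathcal E_-$ of its eigenvectors with negative eigenvalues is either trivial or, with positive probability, not orthogonal to $\nabla\ell_\xi(Y_\star)$.
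\end{definition}

We impose (A1) and (A2) throughout this section, and (A3) only where stated.
\begin{enumerate}[label=(A\arabic*)]
\item Every $\nabla\ell_\xi$ is $c_l$-Lipschitz and bounded by $B$, and $\cL$ is bounded from below.
\item We have $\sum h_t=\infty$ and $\sum h_t^2<\infty$. Moreover, $h_t$ is nonincreasing and $h_{t+1}/h_t\to1$.
\item The loss $\cL$ is $C^3$, all nonzero critical points are nondegenerate, and all critical points of rank at most $d-2$ are escapable.
\end{enumerate}
Assumption (A1) and the first part of (A2) are made in \cite{KSW}. Assumption (A3) involves neither the iterates nor the tolerance, and it holds for almost all data in the following sense. Let $\psi(Y)=Y/\sqrt{1+\|Y\|^2}$, a diffeomorphism onto the open unit ball with bounded first and second derivatives.

\begin{lemma}{(Genericity)}\label{lem:generic}
Let $N\ge2$ smooth batch losses $\ell_1,\dots,\ell_N$, drawn with probabilities $p_i>0$, satisfy (A1). For Lebesgue-almost every $(E_1,\dots,E_N)\in(\R^{m\times n})^N$, the losses $\ell_i+\langle E_i,\psi(\cdot)\rangle$ satisfy (A1) and (A3).
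\end{lemma}
\begin{proof}
Assumption (A1) is preserved. Each failure of (A3) is the projection of a locally closed condition on the $E_i$, a critical point, and possibly a singular pair. The exceptional set is thus $\sigma$-compact, and we may apply Fubini's theorem in the coordinates $\bar E=\sum p_iE_i$ and $E_1,\dots,E_{N-1}$. The perturbed full loss depends only on $\bar E$.

A smooth function on a submanifold of Euclidean space becomes a Morse function after adding almost any linear function \cite[Chapter~1, \S7]{GP}. Applied to $\psi(\cM_s)$, this shows that for almost every $\bar E$, all Hessians at nonzero critical points are invertible. There are then countably many critical points.

Next, $Y\in\cM_s$ is critical with perturbed gradient $A$ exactly if $(Y,A)$ lies in the normal bundle of $\cM_s$ and $\bar E=(\mathrm D\psi(Y)^*)^{-1}(A-\nabla\cL(Y))$. This defines a smooth map between manifolds of dimension $mn$, which sends null sets to null sets. Hence, for almost every $\bar E$, the gradient $A$ at each critical point of rank $s$ has $d-s$ distinct positive singular values. In particular, it has finitely many singular pairs.

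Fix such an $\bar E$. At each critical point, the perturbed gradient $G$ of the first batch is an invertible affine function of $E_1$. The conditions $G\perp\mathcal E_-$ for $\mathcal E_-\ne\{0\}$, and $\|G^\perp v\|^2=\|(G^\perp)^\top u\|^2$ for $s\le d-2$, are nontrivial polynomial equations in $G$. Almost every $E_1$ violates all of these countably many equations.
\end{proof}

We also note the form of a step away from lower ranks. Suppose that $Y_t$ and $Y_{t+1}$ both have rank $k\geq1$ and that $\sigma=\sigma_k(Y_t)\ge3Bh_t$. Then \eqref{eq:step} with $\delta=\sigma/3$, followed by (A1), gives
\begin{gather}
\|Y_{t+1}-Y_t+h_tP(Y_t)G_t\|\le Ch_t^2/\sigma,\label{eq:riem}\\
\cL(Y_{t+1})\le\cL(Y_t)-h_t\|g(Y_t)\|^2+h_t\zeta_t+Ch_t^2(1+1/\sigma).\label{eq:descent}
\end{gather}
Here, $\zeta_t=\langle g(Y_t),\nabla\cL(Y_t)-G_t\rangle$ is defined for all $t$ and is a bounded martingale difference.

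\subsection{The rescaled iteration}\label{sec:rescaled}
Until the end of \cref{sec:drift}, we fix an escapable point $Y_\star$ of rank $s$, where $s=0$ under rule (R) and $s<r$ under rule (F). In both cases, $r_t>s$. Let $\cS$ be the support of the law of $G^\perp$, and let $\gamma=\sigma_{d-s}(A)>0$. Unit vectors $u$ and $v$ orthogonal to the column and row space of $Y_\star$, respectively, satisfy
\begin{equation}\label{eq:gamma}
\max\{\|Av\|,\|A^\top u\|\}\ge\gamma .
\end{equation}

Set $\pi=0$ if $s=0$, and $\pi=\phi_{\sigma_s(Y_\star)/3}$ otherwise. Near $Y_\star$, the map $\pi$ is the truncation to rank $s$, and $\mathrm D\pi(Y_\star)=P(Y_\star)$. Define
\[
X_t=\frac{Y_t-\pi(Y_t)}{h_t},\qquad
\Lambda=\{X:\ (Y_t,X_t)\to(Y_\star,X)\text{ along a subsequence}\}.
\]
The random set $\Lambda$ is closed and may be empty. It lies in the normal space at $Y_\star$, since $X_t$ is normal at $\pi(Y_t)$ when $Y_t$ is close to $Y_\star$.

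\begin{lemma}{(Every batch acts on the limit set)}\label{lem:closure}
Almost surely, the following holds.
\begin{enumerate}[label=(\alph*)]
\item For all $X\in\Lambda$ and $G\in\cS$, there is a subsequence with $(Y_t,X_t,X_{t+1})\to(Y_\star,X,X')$, where $X'\in\Lambda$ and $X\xrightarrow{G}X'$. Under rule (F), the defect is at most $B$.
\item If $0\in\Lambda$, then $0\xrightarrow{G}X'$ for some $G\in\cS$ and $X'\in\Lambda\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G_t^\perp=P^\perp(Y_\star)\nabla\ell_{\xi_t}(Y_\star)$, which is independent of $\cF_t$. We apply \cref{lem:rec} to the events that $(Y_t,X_t)$ lies in a given rational open ball and that $G_t^\perp$ lies in a given rational open ball meeting $\cS$. There are countably many such pairs of balls. Thus, almost surely, every $X\in\Lambda$ and $G\in\cS$ admit a subsequence with $(Y_t,X_t,G_t^\perp)\to(Y_\star,X,G)$. By (A1), also $P^\perp(Y_\star)G_t\to G$.

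Along a further subsequence, $G_t$ converges, $\hP_t\to\hP$, $\hQ_t\to\hQ$, and $r_{t+1}$ is constant. The range of $\hP$ contains the column space of $Y_\star$, so $\hP$ commutes with the projector onto that space. The same holds for $\hQ$ and the row space. The identities of \cref{def:transition} hold for $(X_t,G_t,\hP_t,\hQ_t)$, and hence for $(X,G,\hP,\hQ)$. Taylor expansion of $Y-\pi(Y)$ in \eqref{eq:update} gives
\[
\frac{\hY_{t+1}-\pi(\hY_{t+1})}{h_t}\longrightarrow X-\hP G\hQ=\hX .
\]
The matrix $(h_{t+1}/h_t)X_{t+1}$ is a truncated SVD of the left-hand side with $r_{t+1}-s\ge1$ terms. Passing to a limit of the SVD factors and using (A2), we obtain $X\xrightarrow{G}X'$. Since $Y_{t+1}\to Y_\star$, we have $X'\in\Lambda$. Under rule (F), the defects are at most $Bh_t$ before rescaling. This proves (a).

For (b), choose $\cF_t$-measurable unit vectors $u_t$ and $v_t$ in the ranges of $U_t$ and $V_t$ that are orthogonal to the column and row space of $Y_\star$. They exist because $r_t>s$. The quantity $\max\{\|G_t^\perp v_t\|,\|(G_t^\perp)^\top u_t\|\}$ is at most $B$ and has conditional mean at least $\gamma$ by \eqref{eq:gamma}. It is therefore at least $\gamma/2$ with conditional probability at least $\gamma/(2B)$. By \cref{lem:rec}, this happens along a subsequence with $(Y_t,X_t)\to(Y_\star,0)$. We pass to limits as above, including $G_t^\perp\to G\in\cS$ and $(u_t,v_t)\to(u,v)$. Then $\hX v=-Gv$ and $\hX^\top u=-G^\top u$, so $\|X'\|_2\ge\gamma/2$.
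\end{proof}

\subsection{Absence of traps}
The next two lemmas are deterministic. We identify the normal space with $\R^{(m-s)\times(n-s)}$, where $A$ has full rank. The projectors constructed above restrict to this space.

\begin{lemma}{(No bounded trap)}\label{lem:unbounded}
If $\Lambda$ is nonempty and has the properties in \cref{lem:closure}, then it is unbounded.
\end{lemma}
\begin{proof}
Consider two transitions $X\xrightarrow{G}X'\xrightarrow{G}X''$ with the same $G$ and $X'\ne0$. Denote the spectral norms by $\sigma,\sigma',\sigma''$, and let $(u,v)$ be a leading pair of $X'$. The vectors $u$ and $v$ lie in the ranges of the projectors of the first transition, so
\begin{equation}\label{eq:back}
\sigma'=u^\top(X-G)v\le\sigma-u^\top Gv .
\end{equation}
The untruncated matrix of the second transition maps $v$ to $\sigma'u-Gv$, and its transpose maps $u$ to $\sigma'v-G^\top u$. Hence, $\sigma''\ge\sigma'-u^\top Gv$, and
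\begin{equation}\label{eq:forward}
(\sigma'')^2\ge(\sigma')^2-2\sigma'u^\top Gv+\max\{\|Gv\|,\|G^\top u\|\}^2 .
\end{equation}
In particular, $\sigma''-\sigma'\ge\sigma'-\sigma$.

Suppose that $\Lambda$ is bounded. Then no transition within $\Lambda$ with $G\in\cS$ increases the spectral norm, because repeating $G$ would produce an unbounded sequence in $\Lambda$. By \cref{lem:closure}(b), $0\notin\Lambda$. Among the elements of $\Lambda$ with minimal spectral norm, choose $X$ such that the largest singular value has minimal multiplicity.

Let $G\in\cS$, and take $X\xrightarrow{G}X'\xrightarrow{G}X''$ in $\Lambda$. Then $\sigma=\sigma'=\sigma''$. For each leading pair $(u,v)$ of $X'$, \eqref{eq:back} gives $u^\top Gv\le0$, and \eqref{eq:forward} then gives $Gv=0$ and $G^\top u=0$. By \eqref{eq:back} again, $(u,v)$ is a leading pair of $X$. Since the multiplicity of $X$ is minimal, $X$ and $X'$ have the same leading pairs.

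Thus, a fixed leading pair of $X$ satisfies $Gv=0$ and $G^\top u=0$ for every $G\in\cS$. Taking the mean contradicts \eqref{eq:gamma}.
\end{proof}

An iterate that leaves the scale of the learning rate could still flow back to $Y_\star$. We now show that some sequence of batches leads to a direction of descent.

\begin{lemma}{(Reaching a descent direction)}\label{lem:direction}
Let $\Lambda'$ be an unbounded subset of the normal space. Suppose that for every $X\in\Lambda'$ with $\|X\|\ge R$ and every $G\in\cS$, there is a transition $X\xrightarrow{G}X'\in\Lambda'$ with defect at most $B$. Then $\inf_{X\in\Lambda'}\langle A,X\rangle=-\infty$.
\end{lemma}
\begin{proof}
Suppose that the infimum is finite. Let $\Gamma$ be the set of limits of sequences $\varepsilon_kX^{(k)}$ with $X^{(k)}\in\Lambda'$ and $\varepsilon_k\downarrow0$. This is a closed cone, $\Gamma\ne\{0\}$, and $\langle A,\cdot\rangle\ge0$ on $\Gamma$. The statement is invariant under transposition, so we assume $m\ge n$. We proceed in three steps.
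\begin{enumerate}
\item \emph{Limit curves.} Let $Z_0=\lim\varepsilon_kX^{(k)}\ne0$ and $\bar G\in\cS\cup\{A\}$. Choose $G^0,G^1,\ldots\in\cS$ whose arithmetic means converge to $\bar G$. For $\bar G=A$, this is possible by the law of large numbers. Starting from $X^{(k)}$, follow transitions in $\Lambda'$ with $G^0,G^1,\dots$ and defect at most $B$, and keep the sequence constant once its norm is below $R$. Multiply the sequence by $\varepsilon_k$ and interpolate it linearly with time step $\varepsilon_k$.

These curves are $2B$-Lipschitz, so a subsequence converges locally uniformly to a curve $Z(t)$ in $\Gamma$. Let $T\in(0,\infty]$ be its first zero. The bounded step functions $t\mapsto G^{\lfloor t/\varepsilon_k\rfloor}$ converge weakly to $\bar G$. Summing \eqref{eq:step} and passing to the limit therefore gives
\begin{equation}\label{eq:curve}
\phi_\delta(Z(t))=\phi_\delta(Z_0)-\int_0^tJ_\delta(Z(t'))\bar G\,dt'\qquad(t<T,\ \delta>0).
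\end{equation}
All but countably many $t$ are limits of other times at which $Z$ has the same rank as $Z(t)$. Derivatives that exist at such a $t$ can be computed along these times. In particular, $\dot Z$ is tangent to the manifold of the current rank almost everywhere. Differentiating \eqref{eq:curve} for small $\delta$ yields $\dot Z=-P(Z)\bar G$ almost everywhere on $(0,T)$. For the same reason, the chain rule holds almost everywhere for locally Lipschitz functions that are smooth on each manifold of fixed rank; cf.\ \cite{DDKL}.

\item \emph{A monotone quantity.} Let $A=\Omega(A^\top A)^{1/2}$ with $\Omega^\top\Omega=I$, and set
\[
\Psi(Z)=\|Z\|_*-\langle\Omega,Z\rangle\ge0 .
\]
Take $\bar G=A$. By \eqref{eq:pair} and \eqref{eq:gamma}, $\frac{d}{dt}\langle A,Z\rangle=-\|P(Z)A\|^2\le-\gamma^2$, so $T<\infty$. On a manifold of fixed rank, the nuclear norm has the gradient $UV^\top$ at $Z=U\Sigma V^\top$. Since $\langle\Omega,A\rangle=\|A\|_*$, we get
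\[
\frac{d}{dt}\Psi(Z)=\|A\|_*-\langle UV^\top+P^\perp(Z)\Omega,\,A\rangle\ge0 ,
\]
because $\|UV^\top+P^\perp(Z)\Omega\|_2\le1$. From $\Psi(Z(T))=0$, we conclude that $\Psi(Z_0)=0$. Hence, $\Psi$ vanishes on $\Gamma$. This means that $u=\Omega v$ for every singular pair of every $Z\in\Gamma$. Consequently, $\phi_\delta(\Gamma)$ lies in the linear space $\{\Omega M:M=M^\top\}$.

Now take $\bar G=G\in\cS$, and differentiate \eqref{eq:curve} at $t=0$ for small $\delta$. We find $P(Z_0)G=\Omega M$ with $M$ symmetric. For a singular pair of $Z_0$, \eqref{eq:pair} gives $Gv=\Omega Mv$ and $G^\top u=Mv$. Thus,
\begin{equation}\label{eq:sym}
\|Gv\|=\|G^\top u\|
\end{equation}
for all $G\in\cS$ and all singular pairs of elements of $\Gamma$.

\item \emph{Alignment with $A$.} Let $Z_0$ minimize $a(Z)=\langle A,Z\rangle/\|Z\|$ on $\Gamma\setminus\{0\}$. Along a curve from $Z_0$ with $\bar G=A$,
\[
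\frac{d}{dt}a(Z)=-\frac1{\|Z\|}\Big\|P(Z)A-a(Z)\frac{Z}{\|Z\|}\Big\|^2 .
\]
Since $a$ cannot decrease, some $Z\in\Gamma\setminus\{0\}$ satisfies $P(Z)A=a(Z)Z/\|Z\|$. Here, $a(Z)>0$, because $a\ge0$ on $\Gamma\setminus\{0\}$ and $\|P(Z)A\|\ge\gamma$. By \eqref{eq:pair}, the singular pairs of $Z$ are singular pairs of $A$. Then \eqref{eq:sym} contradicts \eqref{eq:asym}.
\end{enumerate}
\end{proof}

\subsection{Descent near a point of lower rank}\label{sec:drift}
For a constant $K\ge B$, we measure the contribution of the small singular values to the loss by
\[
F_t=\langle A,\phi_{Kh_t}(Y_t)-\pi(Y_t)\rangle .
\]
By \cref{lem:phi}(a), there is a constant $K_1$, depending on $K$, with
\begin{equation}\label{eq:FX}
|F_t-h_t\langle A,X_t\rangle|\le K_1h_t .
\end{equation}
Given $\rho>0$, we call step $t$ \emph{local} if $\|Y_t-Y_\star\|\le\rho$ and its defect is at most $Bh_t$.

\begin{lemma}{(Escape)}\label{lem:escape}
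Let $\kappa=\gamma^2/8$, let $K$ be sufficiently large, and let $\rho$ be sufficiently small.
\begin{enumerate}[label=(\alph*)]
\item There are uniformly bounded martingale differences $\zeta_t'$ such that every sufficiently late local step with $\|X_t\|_2\ge2K$ satisfies
\[
F_{t+1}\le F_t-2\kappa h_t+h_t\zeta_t' .
\]
\item Almost surely, for every $R>0$ there is a $K'$ with the following property. If $X\in\Lambda$ and $\langle A,X\rangle<-K'$, then $(Y_t,X_t)\to(Y_\star,X)$ along a sequence of times $t$ for which
\[
F_j\le-\kappa H_{t,j}\quad\text{and}\quad\|X_j\|_2\ge R
\]
whenever $j\ge t$ and the steps $t,\dots,j-1$ are local.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_t=(J_{Kh_t}(Y_t)-\mathrm D\pi(Y_t))A$ and $\zeta_t'=\langle A_t,\nabla\cL(Y_t)-G_t\rangle$. Then $|\zeta_t'|\le b$ for a constant $b>0$. We apply \eqref{eq:step} to $\phi_{Kh_t}$ and to $\pi$. Replacing $Kh_t$ by $Kh_{t+1}$ costs at most $CK(h_t-h_{t+1})=o(h_t)$. Hence, a late local step satisfies
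\[
F_{t+1}\le F_t-h_t\langle A_t,\nabla\cL(Y_t)\rangle+h_t\zeta_t'+Ch_t/K+o(h_t),
\]
with $C$ independent of $K$ and $\rho$. Since $\mathrm D\pi(Y_\star)A=0$ and $\nabla\cL(Y_\star)=A$, the inner product is at least $\langle J_{Kh_t}(Y_t)A,A\rangle-C\rho$.

If $\|X_t\|_2\ge2K$, a leading pair $(u,v)$ of $X_t$ is a singular pair of $Y_t$ with singular value at least $2Kh_t$. It is orthogonal to the column and row space of $\pi(Y_t)$, which are within $O(\rho)$ of those of $Y_\star$. By \cref{lem:phi}(c), \eqref{eq:pair}, and \eqref{eq:gamma}, we have $\langle J_{Kh_t}(Y_t)A,A\rangle\ge\gamma^2/2-C\rho$. This proves (a).

For (b), let $K_2=b^2/\kappa$, and consider the event
\[
D_t=\Big\{\sum_{i=t}^{j-1}h_i\zeta_i'\le K_2h_t+\kappa H_{t,j}\ \text{ for all }j\ge t\Big\}.
\]
Set $\lambda=2\kappa/(b^2h_t)$. By Hoeffding's lemma and $h_i\le h_t$, the process
\[
\exp\Big(\lambda\sum_{i=t}^{j-1}h_i\zeta_i'-\lambda\kappa H_{t,j}\Big),\qquad j\ge t,
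\]
is a supermartingale. The maximal inequality gives $\Prob(D_t\mid\cF_t)\ge1-e^{-2}$. By \cref{lem:rec}, applied to rational balls, almost surely every $(Y_\star,X)$ with $X\in\Lambda$ is approached along times at which $D_t$ occurs.

Let $R'=\max\{R,2K\}$ and $K'=2K_1+K_2+\|A\|_*R'$. Consider a late time $t$ at which $D_t$ occurs and $\langle A,X_t\rangle\le-K'$. We claim that, as long as the steps are local,
\[
F_j\le-(K_1+\|A\|_*R')h_t-\kappa H_{t,j}.
\]
This holds for $j=t$ by \eqref{eq:FX}. Whenever it holds, \eqref{eq:FX} and $h_j\le h_t$ give $\langle A,X_j\rangle\le-\|A\|_*R'$, so $\|X_j\|_2\ge R'$. Thus, (a) applies to the next local step. Summing (a) from $t$ and using $D_t$ completes the induction.
\end{proof}

\subsection{Stationarity with a relative tolerance}
The first consequence concerns the algorithm of \cite{KSW}. Besides (A1) and (A2), it needs only a condition on the batch gradients at the single point $Y=0$. The iterates need not be bounded.

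\begin{theorem}{(Stationarity of the abc-PSI)}\label{thm:relative}
Consider rule (R), and let the origin be escapable. Almost surely, $r_t$ is eventually constant, $\liminf_t\sigma_{r_t}(Y_t)>0$, the loss $\cL(Y_t)$ converges, and
\[
\sum_th_t\|g(Y_t)\|^2<\infty,\qquad \lim_{t\to\infty}g(Y_t)=0 .
\]
In particular, $\lim_{t\to\infty}\E\|P(Y_t)\nabla\cL(Y_t)\|^2=0$.
\end{theorem}
\begin{proof}
Here, $Y_\star=0$ and $X_t=Y_t/h_t$. Let $K_0=3B\sqrt d/\tau$. For $t\ge1$, we have
\begin{gather}
\sigma_{r_t}(Y_t)\ge\tau\|Y_t\|/\sqrt d,\label{eq:cone}\\
r_{t+1}\le r_t\quad\text{if }\|X_t\|\ge K_0,\label{eq:mono}\\
\|X_{t+1}\|_2\ge\|X_t\|_2-B.\label{eq:slow}
\end{gather}
Indeed, the minimality in rule (R) gives $\sum_{i\ge r_t}\sigma_i(\hY_t)^2\ge\tau^2\|\hY_t\|^2$, which implies \eqref{eq:cone}. If $\|X_t\|\ge K_0$, the distance of $\hY_{t+1}$ from $\cM_{\le r_t}$ is at most $Bh_t\le\tau\|\hY_{t+1}\|$, which gives \eqref{eq:mono}. Finally, \eqref{eq:slow} follows from \eqref{eq:basic} and $h_{t+1}\le h_t$. By \eqref{eq:cone}, if $X_t\to X\ne0$ along a subsequence, then eventually $r_t=\operatorname{rank}X$ along it.

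\begin{enumerate}
\item \emph{The set $\Lambda$ is empty.} Suppose otherwise. By \cref{lem:unbounded}, there is a smallest $k$ such that $\Lambda'=\Lambda\cap\cM_k$ is unbounded. Choose $R\ge K_0$ such that $\Lambda$ contains a point with $\|X\|_2<R$, but no point of rank below $k$ with $\|X\|_2\ge R$.

Let $X\in\Lambda'$ with $\|X\|_2\ge R+B$, and let $X'$ be a successor from \cref{lem:closure}(a). Its rank is at most $k$ by \eqref{eq:mono}, and at least $k$ since $\|X'\|_2\ge R$. The defect is therefore at most $B$, and \cref{lem:direction} gives $\inf_{\Lambda'}\langle A,\cdot\rangle=-\infty$.

We apply \cref{lem:escape}(b) to a point of $\Lambda'$, with $R+B$ in place of $R$ and with $\rho\le\kappa/(3Bc_l)$. This gives times $t\to\infty$ with $r_t=k$ and $Y_t\to0$. We claim that for late such $t$,
\begin{equation}\label{eq:stay}
\|X_j\|_2\ge R+B\qquad\text{whenever }r_t=\dots=r_j .
\end{equation}
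Steps that preserve the rank have defect at most $Bh_i$ and length at most $2Bh_i$. Hence, the claim holds up to and including the first $j$ with $\|Y_j\|>\rho$. If this $j$ is reached without a change of rank, then $H_{t,j}\ge\rho/(3B)$, and (A1) and \eqref{eq:FX} give
\[
\cL(Y_j)-\cL(0)\le-\frac{\kappa\rho}{3B}+\frac{c_l\rho^2}{2}+o(1)\le-2\varepsilon,\qquad \varepsilon=\frac{\kappa\rho}{16B}.
\]
Every $Y$ with $\cL(Y)\le\cL(0)-\varepsilon$ has $\|Y\|\ge\varepsilon/B$. On this set, \eqref{eq:descent} applies with $\sigma$ bounded from below by \eqref{eq:cone}. The tails of $\sum h_i\zeta_i$ and $\sum h_i^2$ tend to zero. By induction, the loss stays below $\cL(0)-\varepsilon$ until the rank changes. This proves \eqref{eq:stay}.

By the choice of $R$, we have $\|X_j\|_2<R$ infinitely often. So the rank must change after time $t$. By \eqref{eq:stay}, \eqref{eq:mono}, and \eqref{eq:slow}, the first change lowers the rank and ends at $\|X_j\|_2\ge R$. The rank then stays below $k$ until $\|X_j\|_2$ falls below $R$. The last iterate before this happens satisfies $R\le\|X_j\|_2<R+B$. Such iterates occur at arbitrarily late times, so they accumulate at a point of $\Lambda$ with rank below $k$ and spectral norm at least $R$. This contradicts the choice of $R$.

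\item \emph{The iterates stay away from the origin.} Since $\Lambda$ is empty, $\|X_t\|\to\infty$. By \eqref{eq:mono}, the rank is eventually a constant $k$. Then \eqref{eq:descent} holds for all late $t$, with a remainder of at most $Ch_t^2(1+1/\|Y_t\|)$.

Let $\rho'=\gamma/(2c_l)$. For $0<\|Y_t\|\le\rho'$, we have $\|g(Y_t)\|\ge\gamma/2$ by \eqref{eq:pair} and \eqref{eq:gamma}, and the remainder is $o(h_t)$. For $\|Y_t\|>\rho'$, it is $O(h_t^2)$. Since $\cL$ is bounded from below, the sum of $h_t$ over all $t$ with $\|Y_t\|\le\rho'$ is finite. After each visit to $\{\|Y\|\le\rho'/2\}$, this sum grows by at least $\rho'/(2B)$, since $\|Y_{t+1}\|\le\|Y_t\|+Bh_t$. Hence, $\liminf\|Y_t\|\ge\rho'/2$, and \eqref{eq:cone} gives $\sigma_k(Y_t)\ge\sigma$ for some $\sigma>0$ and all late $t$.

\item \emph{Stationarity.} The remainders in \eqref{eq:descent} are now summable. Thus, $\cL(Y_t)$ converges, and $e_t=\sum_{i\ge t}h_i\|g(Y_i)\|^2$ tends to zero. Let $t'$ be the first index with $H_{t,t'}\ge1$. By \eqref{eq:riem}, the Cauchy--Schwarz inequality, and the convergence of $\sum h_iP(Y_i)(G_i-\nabla\cL(Y_i))$,
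\[
\max_{t\le j<t'}\|Y_j-Y_t\|\le\sqrt{2e_t}+o(1),\qquad \min_{t\le j<t'}\|g(Y_j)\|^2\le e_t .
\]
The map $g$ is Lipschitz on $\{Y\in\cM_k:\sigma_k(Y)\ge\sigma\}$, since the projectors onto the column and row space are. Therefore, $g(Y_t)\to0$. The last assertion follows from $\|g\|\le B$ by dominated convergence.
\end{enumerate}
\end{proof}

\subsection{Stationarity with a fixed rank}
Under rule (F), there is no analog of \eqref{eq:cone}, and critical points of every rank below $r$ have to be excluded.

\begin{theorem}{(No loss of rank)}\label{thm:fixed}
Consider rule (F). If $Y_\star$ is escapable and has rank below $r$, then $\Prob(Y_t\to Y_\star)=0$. Under (A3), almost surely on the event that $(Y_t)$ is bounded, the iterates converge to a critical point of rank exactly $r$.
\end{theorem}
\begin{proof}
On the event $Y_t\to Y_\star$, all late steps are local, and $F_t\to0$. If $\Lambda$ is empty, then $\|X_t\|_2\to\infty$, and \cref{lem:escape}(a) gives $F_t\to-\infty$. Otherwise, \cref{lem:unbounded,lem:direction} give $\inf_\Lambda\langle A,\cdot\rangle=-\infty$, and \cref{lem:escape}(b) gives $F_j\to-\infty$. Both cases are contradictory, which proves the first assertion.

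Now assume (A3). We show that bounded subsets of $\cM_{\le r}$ contain finitely many critical points. Suppose that distinct critical points $Z_i$ converge to $Z\in\cM_s$. The gradient $\nabla\cL(Z_i)$ is also normal at the rank-$s$ truncation of $Z_i$, so $Z$ is critical. Since $Z$ is an isolated critical point of $\cM_s$, almost all $Z_i$ have rank above $s$. In particular, $s\le r-1\le d-2$. Their $(s+1)$st singular pairs satisfy $\nabla\cL(Z_i)v_i=0$ and $\nabla\cL(Z_i)^\top u_i=0$. In the limit, this contradicts \eqref{eq:gamma} at $Z$.

It remains to prove that bounded iterates converge to a critical point. We use an upcrossing argument, as in \cite{DDKL}. Let $\cK\subset\cM_{\le r}$ be compact and free of critical points. Near a point of $\cK$ of rank $k$, the rank-$k$ truncation $Y^+$ of $Y$ is continuous, and $\|P(Y^+)\nabla\cL(Y)\|$ is bounded away from zero. By \cref{lem:phi}(c) and compactness, there is a $c>0$ such that
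\[
\langle J_\delta(Y)\nabla\cL(Y),\nabla\cL(Y)\rangle\ge2c\qquad\text{for all }Y\in\cK\text{ and all small }\delta .
\]
For $Bh_t\le\delta\le1$, \eqref{eq:step} gives
\[
\cL(\phi_\delta(Y_{t+1}))\le\cL(\phi_\delta(Y_t))-h_t\big\langle J_\delta(Y_t)\nabla\cL(\phi_\delta(Y_t)),G_t\big\rangle+Ch_t^2/\delta .
\]
If $Y_t\in\cK$ and $\delta$ is small, the inner product has conditional mean at least $2c-C\delta\ge c$. The associated martingales do not depend on $\cK$ and converge almost surely for all $\delta\in\{1,\frac12,\frac13,\dots\}$. Moreover, $|\cL\circ\phi_\delta-\cL|\le C\delta$. Letting first $t\to\infty$ and then $\delta\to0$, we obtain, uniformly in $j\ge t$,
\begin{equation}\label{eq:cross}
\cL(Y_j)\le\cL(Y_t)-cH_{t,j}+o(1)\qquad\text{if }Y_t,\dots,Y_{j-1}\in\cK .
\end{equation}

Let the iterates lie in a closed ball, and recall that $\|Y_{t+1}-Y_t\|\le2Bh_t$. The critical points of $\cM_{\le r}$ in this ball have finitely many loss values. If $\cL(Y_t)$ did not converge, it would cross a closed interval free of these values upward infinitely often, which contradicts \eqref{eq:cross}. So $\cL(Y_t)$ converges. Applying \eqref{eq:cross} to a small neighborhood of a noncritical point shows that this point cannot be an accumulation point. There are thus finitely many accumulation points, all critical. Since the steps tend to zero, there is only one. By the first assertion, its rank is $r$ almost surely.
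\end{proof}

\subsection{Behavior near a critical point}
Part (a) of the next lemma adapts the argument of Pemantle \cite{Pemantle}. We include the proof because the noise may excite only one unstable direction.

\begin{lemma}{(Saddle points and local rate)}\label{lem:local}
Let $\cL$ be $C^3$, and let $Y_\star\in\cM_k$ be a nondegenerate critical point. Let $\mathcal C$ be the event that $Y_t\to Y_\star$ and $Y_t\in\cM_k$ for all late $t$.
\begin{enumerate}[label=(\alph*)]
\item If $\mathcal E_-\ne\{0\}$, then $\Prob(\mathcal C)=0$.
\item If $\mathcal E_-=\{0\}$ and $h_t=h_0(t+1)^{-\alpha}$ with $\frac12<\alpha<1$, then $\|Y_t-Y_\star\|^2=O(h_t\log t)$ almost surely on $\mathcal C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cO$ be a small neighborhood of $Y_\star$ in $\cM_k$. Fix a late time $t$, and let $T$ be the first $j\ge t$ with $Y_j\notin\cO$. For $t\le j<T-1$, both \eqref{eq:riem} and \eqref{eq:descent} hold with remainders $O(h_j^2)$.

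(a) The $C^2$ vector field $-g$ has a hyperbolic zero at $Y_\star$. Its local stable manifold is $C^2$, invariant, and tangent to the orthogonal complement of $\mathcal E_-$ in the tangent space. It is thus the zero set of a $C^2$ map $w:\cO\to\mathcal E_-$ whose derivative at $Y_\star$ is the orthogonal projection onto $\mathcal E_-$. By invariance, $\mathrm Dw[g]$ vanishes where $w$ does. Hadamard's lemma gives $-\mathrm Dw[g]=Mw$, where $M$ is continuous and $M(Y_\star)$ is minus the Hessian on $\mathcal E_-$. After shrinking $\cO$, we have $\langle Mw,w\rangle\ge0$. With $w_j=w(Y_j)$, \eqref{eq:riem} gives
\[
w_{j+1}=w_j+h_jM(Y_j)w_j+h_j\eta_j+O(h_j^2),
\]
where $\eta_j=\mathrm Dw(Y_j)P(Y_j)(\nabla\cL(Y_j)-G_j)$. We define $w_T$ by this recursion with remainder zero, so that it holds for all $t\le j<T$. The $\eta_j$ are bounded martingale differences. By nondegeneracy and (A1), $\E[\|\eta_j\|^2\mid\cF_j]\ge4c^2$ for some $c\in(0,1)$ if $\cO$ is small.

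Let $\beta^2=\sum_{j\ge t}h_j^2$, and let $S$ be the first $j\ge t$ with $j=T$ or $\|w_j\|\ge c\beta$. For $t\le j<S$ and late $t$,
\[
\E[\|w_{j+1}\|^2\mid\cF_j]\ge\|w_j\|^2+(4c^2-C\beta)h_j^2\ge\|w_j\|^2+2c^2h_j^2 .
\]
If $t<S<\infty$, then $\|w_S\|^2\le C\beta^2$. On $\{S>t\}$, optional stopping therefore shows that $q=\Prob(S<\infty\mid\cF_t)$ satisfies $2c^2(1-q)\le c^2+Cq$. Hence, $q$ is bounded away from zero.

If $S<T$, taking the inner product of the recursion with $w_j/\|w_j\|$, read as zero if $w_j=0$, gives
\[
\|w_j\|\ge c\beta+N_j-C\beta^2\qquad(S\le j<T),
\]
where $N_j$ is a martingale that starts from zero at $S$, is stopped at $T$, and has variance at most $C\beta^2$. By the one-sided Kolmogorov inequality,
\[
\Prob\big(\inf_jN_j\le-c\beta/2\mid\cF_S\big)\le\frac{C}{C+c^2/4}<1 .
\]
Thus, on $\{Y_t\in\cO\}$, the event that $T<\infty$ or $\liminf\|w_j\|>0$ has conditional probability bounded away from zero, uniformly in late $t$. On $\mathcal C$, this event occurs for only finitely many $t$. \Cref{lem:rec} gives $\Prob(\mathcal C)=0$.

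(b) On $\cO$, the quantities $\cL(Y)-\cL(Y_\star)$, $\|g(Y)\|^2$, and $\|Y-Y_\star\|^2$ are comparable. Let $W_j=(\cL(Y_j)-\cL(Y_\star))/h_j$. For $t\le j<T$, we have $\zeta_j^2\le Ch_jW_j$. For $t\le j<T-1$, \eqref{eq:descent} gives, with some $\mu>0$,
\[
W_{j+1}\le\frac{h_j}{h_{j+1}}\big((1-2\mu h_j)W_j+\zeta_j+Ch_j\big).
\]
Since $\alpha<1$, we have $h_j/h_{j+1}=1+o(h_j)$. For small $\lambda>0$ and late $t$, Hoeffding's lemma yields
\[
\E[e^{\lambda W_{j+1}}\mathbf 1_{T>j+1}\mid\cF_j]\le e^{\lambda(1-\mu h_j)W_j+Ch_j}\mathbf 1_{T>j}.
\]
By Jensen's inequality, $m_j=\E[e^{\lambda W_j}\mathbf 1_{T>j}]$ satisfies $m_{j+1}\le e^{Ch_j}m_j^{1-\mu h_j}$. Hence, $m_j\le\max\{m_t,e^{C/\mu}\}$. Markov's inequality and the Borel--Cantelli lemma show that on $\{T=\infty\}$, almost surely $W_j\le2\lambda^{-1}\log j$ for all late $j$. These events cover $\mathcal C$ as $t$ varies.
\end{proof}

\subsection{Convergence to a local minimizer}
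We can now state the main result.

\begin{theorem}{(Convergence to a strict local minimizer)}\label{thm:main}
Assume (A1)--(A3). Let $Y_t$ be generated by the abc-PSI, or by any other update \eqref{eq:update}, with rule (R) or (F) and any initial factorization. Almost surely on the event that $(Y_t)$ is bounded, the following holds.
\begin{enumerate}
\item The rank of $Y_t$ is eventually a constant $k\ge1$. Under rule (F), $k=r$.
\item The iterates converge to a point $Y_\infty\in\cM_k$ that is a strict local minimizer of $\cL$ on $\cM_{\le k}$.
\item If $h_t=h_0(t+1)^{-\alpha}$ with $\frac12<\alpha<1$, then
\[
\|Y_t-Y_\infty\|^2+|\cL(Y_t)-\cL(Y_\infty)|+\|P(Y_t)\nabla\cL(Y_t)\|^2=O(t^{-\alpha}\log t).
\]
\end{enumerate}
Under rule (R), the iterates are almost surely bounded if $\cL$ is coercive. For $N\ge2$ smooth batch losses satisfying (A1), all these conclusions hold after almost every perturbation in \cref{lem:generic}.
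\end{theorem}
\begin{proof}
Under rule (F), \cref{thm:fixed} gives convergence to a critical point of rank $r$, so eventually $Y_t\in\cM_r$. Under rule (R), \cref{thm:relative} shows that the rank is eventually a constant $k$ and that all accumulation points are critical points in $\cM_k$. These are isolated, and the steps tend to zero, so a bounded sequence converges. The same theorem shows that $\cL(Y_t)$ converges, which gives boundedness for coercive $\cL$.

There are countably many critical points. By \cref{lem:local}(a), the Hessian at the limit is therefore almost surely positive definite. Since $\cM_{\le k}$ coincides with $\cM_k$ near $Y_\infty$, the second assertion follows. The third follows from \cref{lem:local}(b), because the three terms are comparable near $Y_\infty$. The final statement is \cref{lem:generic}.
\end{proof}

\begin{remark}
Under either rule, the iterates are bounded if $\langle\nabla\ell_\xi(Y),Y\rangle\ge1$ for all $\xi$ and all $Y$ outside a fixed ball. This follows from $\|Y_{t+1}\|\le\|Y_t-h_tG_t\|$.
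\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Truncation errors are generically not summable}
A constant rank does not imply \eqref{eq:summable}. The update of the abc-PSI has a normal component of order $h_t$, which the truncation keeps removing.

\begin{proposition}\label{prop:notsummable}
For almost every perturbation in \cref{lem:generic}, the abc-PSI with learning rates as in (A2) satisfies $\sum_t\|Y_t-\hY_t\|=\infty$ almost surely on the event that $(Y_t)$ is bounded and $\operatorname{rank}Y_\infty<d$.
\end{proposition}
\begin{proof}
For a compact SVD $Y=U\Sigma V^\top$, let
\[
\omega(Y,G)=\|V^\top G^\top(I-UU^\top)G(I-VV^\top)\| .
\]
By \eqref{eq:riem}, $Y_{t+1}-\hY_{t+1}=h_tP^\perp(Y_t)(\hP_tG_t)+O(h_t^2)$ for late $t$. The columns of $(I-U_tU_t^\top)G_tV_t$ lie in the range of $\hP_t$. Multiplying from the left by the transpose of this matrix gives $B\|P^\perp(Y_t)(\hP_tG_t)\|\ge\omega(Y_t,G_t)$.

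For $1\le\operatorname{rank}Y<d$, the polynomial $\omega(Y,\cdot)^2$ is not zero. To see this, take $G=u(v+v')^\top$ with unit vectors $u\perp U$ and $v'\perp V$, and a column $v$ of $V$. As in the proof of \cref{lem:generic}, we conclude that generically $\omega(Y_\star,\nabla\ell_1(Y_\star))>0$ at all critical points of these ranks. Hence, $\|Y_{t+1}-\hY_{t+1}\|\ge ch_t$ for some $c>0$ and all late $t$ with $\xi_t=1$. Finally, $\sum h_t\mathbf 1_{\xi_t=1}=\infty$, because $\sum h_t(\mathbf 1_{\xi_t=1}-p_1)$ converges.
\end{proof}

\subsection{A trap for symmetric data}
The next example shows that \eqref{eq:summable} cannot simply be deleted from the statement in \cite{KSW}, and that \eqref{eq:asym} cannot be deleted from \cref{thm:relative}.

\begin{proposition}\label{prop:trap}
There are two smooth nonnegative batch losses on $\R^{2\times2}$ satisfying (A1), with $\nabla\cL(0)$ invertible, such that the following holds. Let $Y_0=\operatorname{diag}(1,0)$, let (A2) hold with $h_0\le\frac14$, and use rule (R) with $\tau\ge1/\sqrt2$ or rule (F) with $r=1$. If ties in the SVD are resolved by coordinate vectors, the abc-PSI satisfies $\|g(Y_t)\|=\frac12$ for all $t$.
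\end{proposition}
\begin{proof}
Choose smooth functions $p,q$ with bounded first and second derivatives as follows. The function $p$ is bounded from below with $p(x)=x$ for $x\ge0$. The function $q$ is bounded with $0\le q'\le1$ and $q(x)=x$ on $[0,1]$. Up to additive constants, let
\[
\ell_\pm(Y)=\tfrac12\big(p(Y_{11})+p(Y_{22})\big)\pm\tfrac52\big(q(Y_{11})-q(Y_{22})\big),
\]
drawn with equal probability. The QR factor is square, so $\hP_t=I$, and both rules keep one singular value.

We claim that $Y_t$ is diagonal with exactly one nonzero entry $x\ge2h_t$. By symmetry, let $Y_t=\operatorname{diag}(x,0)$. For $\ell_+$, we get $\hY_{t+1}=\operatorname{diag}(x',2h_t)$ with $x'\ge x-3h_t\ge-h_t$. The entry that is kept is therefore at least $2h_t\ge2h_{t+1}$. For $\ell_-$, we get $\hY_{t+1}=\operatorname{diag}(x',-3h_t)$, where $x'=x+2h_t$ if $x\le1$, and $x'\ge1-h_t/2$ otherwise. In both cases, $x'>3h_t$ is kept. This proves the claim. Hence, $\nabla\cL(Y_t)=\nabla\cL(0)=\frac12I$ and $\|g(Y_t)\|=\frac12$.
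\end{proof}

\subsection{Discussion}
For generic data, the noise of two batches suffices to steer low-rank training past both traps of lower rank and saddle points. The hypotheses of \cref{thm:main} are not formally implied by those of \cite{KSW}, since we add a genericity condition and a regularity condition on the learning rates. By \cref{prop:notsummable}, however, the assumption that they replace generically excludes every low-rank limit.

The analysis concerns a single weight matrix and does not bound the time after which the local rate sets in. Under rule (R), the limit is optimal among nearby matrices of at most its own rank, and \eqref{eq:mono} shows that the rank cannot grow once the learning rate is small compared with $\tau\|Y_t\|$. This is consistent with the loss of rank observed for DLRT in \cite{Xu}. Rule (F) guarantees a local minimizer of the prescribed rank.

\appendix
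\section{Proof of Lemma \ref{lem:phi}}\label{app:phi}
\begin{proof}
The derivative of $\delta\theta(\sigma/\delta)$ with respect to $\delta$ is $\theta(x)-x\theta'(x)$ at $x=\sigma/\delta$. This function is bounded, which gives the last estimate in (a). For the other assertions, we may assume $\delta=1$, because $\phi_\delta(X)=\delta\phi_1(X/\delta)$.

Let $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Its nonzero eigenvalues are $\pm\sigma_i$, with eigenvectors $(u_i,\pm v_i)/\sqrt2$. Since $\theta$ is odd, $\widetilde{\phi_1(X)}=\theta(\widetilde X)$. The function $\theta(x)-x$ is smooth with compact support, so it equals $\int e^{\mathrm izx}\chi(z)\,dz$ for a Schwartz function $\chi$. On symmetric matrices, the $k$th derivative of $M\mapsto e^{\mathrm izM}$ is bounded by $|z|^k$ for $k\ge1$. Thus, $\phi_1$ is smooth with bounded first and second derivatives, which proves (a).

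By the Daleckii--Krein formula \cite[Theorem~V.3.3]{Bhatia}, in an orthonormal eigenbasis of $\widetilde X$, the derivative of $M\mapsto\theta(M)$ multiplies the entry $(i,j)$ of a direction $\widetilde G$ by the divided difference $\theta[\lambda_i,\lambda_j]$. These numbers are nonnegative, so $J_1(X)$ is self-adjoint and positive semidefinite. In the same basis, $P(X^+)$ keeps exactly the entries for which at least one of the two eigenvectors belongs to a term of $X^+$.

We have $\theta[0,0]=0$. If $\lambda$ and $\lambda'$ both lie in $\{0\}\cup\{|x|\ge2\}$ and are not both zero, then $\theta[\lambda,\lambda']=1$. This proves (b). For (c), let $\lambda\ge2$; the case $\lambda\le-2$ is symmetric. If $\lambda'\ge0$ or $\lambda'\le-2$, then $\theta[\lambda,\lambda']\ge1$. If $-2<\lambda'<0$, then $\theta[\lambda,\lambda']\ge\lambda/(\lambda+2)\ge\frac12$.
\end{proof}

\end{document}
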